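# Temporal Resolution in Continuous Value Estimation: A Short Proof of the Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

When a continuous-time system is observed under a fixed data budget, a finer sampling grid leaves room for fewer trajectories. Zhang et al. (2023) made this trade-off exact by finding the mean-squared error of Monte-Carlo policy evaluation for a Langevin system in closed form. Their proof derives two-time fourth moments by Itô calculus and ends in a double sum that is verified by computer algebra. We give a complete proof in about a page. The sampled cost obeys a first-order recursion with orthogonal innovations, so its sum telescopes. What remains is Pythagoras' theorem and one geometric series. The proof holds for every real drift coefficient, and the same method handles the vector and infinite-horizon settings.

## 1 Introduction

The value of a policy in a continuous-time system is the expectation of an integral, but a learner sees only finitely many measurements. It replaces the integral by a Riemann sum and the expectation by an average over episodes. Both approximations draw on the same data. A small step-size improves the Riemann sum, while a large one allows more episodes.

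For a scalar linear system with quadratic cost, the main theorem of Zhang et al. (2023, Theorem 3.1) gives the resulting mean-squared error (MSE) exactly. Its difficulty lies in the variance of the Riemann sum, whose terms are correlated and not stationary. The original proof accounts for every pair of terms.

We avoid the pairs by working with the part of each cost that cannot be predicted from the previous one. These innovations are orthogonal, and their variances are determined by the law of the state at single times.

This note has two contributions. The first is a short, self-contained proof of the main theorem, given in full in Appendices A and B.1. The second, which the first does not depend on, applies the same method to the vector and infinite-horizon expansions, whose published proofs also use symbolic computation.

### 1.1 Related Work

The problem and the error formula are due to Zhang et al. (2023), and theirs is the only proof of the formula that we know of. Later work studies adaptive sampling of Monte-Carlo returns (Ayoub et al., 2024) and the discretization and statistical errors of other continuous-time estimators (Zhu, 2024; Mou, 2025).

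The moments of quadratic costs have their own literature. Bijl et al. (2016) obtain the variance of the continuous-time cost from a double integral of Gaussian fourth moments. Teng et al. (2026) study the exact variance of the discounted return in discrete-time LQR. Closest to our argument, Schlüter et al. (2021, Lemma 2) compute the *mean* of a finite discrete-time cost by telescoping. Their Lemma 1 expresses its second moment through a trace involving the covariance matrix of the whole trajectory, which is again a double sum.

The devices we use are classical. Squaring an autoregression and summing over time is standard in time-series analysis (e.g. Phillips, 1987). Writing an additive functional as a martingale plus a boundary term goes back to Gordin (1969). Building the variance of a return from one-step variances appears in Sobel (1982). Our contribution is to combine them into a short derivation of this formula. No result of these papers is used in the proofs.

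## 2 Policy Evaluation in a Langevin System

We use the setting of Zhang et al. (2023). Under a fixed linear policy, the state solves

$$
dx(t)=a\,x(t)\,dt+\sigma\,dw(t),\qquad x(0)=0, \tag{1}
$$

where $w$ is a standard Wiener process and $\sigma>0$. For a system horizon $\tau$ and a discount factor $\gamma\in(0,1]$, the value is

$$
V_\tau=\int_0^\tau\gamma^t\,\mathbb E[x(t)^2]\,dt .
$$

A cost weight $q$ would only multiply the MSE by $q^2$, so we omit it.

**Monte-Carlo Policy Evaluation.** Fix a step-size $h>0$ and positive integers $N$ and $M$. The estimation horizon is $T=Nh$ and the data budget is $B=MN$. One episode yields

$$
\hat J=h\sum_{k=0}^{N-1}\gamma^{kh}x(kh)^2,
$$

and the estimator $\hat V_M(h)$ averages $M$ independent copies of $\hat J$. Since $1/M=N/B$, its error splits into squared bias and variance:

$$
\mathbb E\big[(\hat V_M(h)-V_\tau)^2\big]=\big(\mathbb E\hat J-V_\tau\big)^2+\frac{N\operatorname{Var}\hat J}{B}. \tag{2}
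$$

We denote this quantity by $\mathrm{MSE}_T(h,B)$ when $\tau=T$, and by $\mathrm{MSE}_\infty(h,B,T)$ when $\tau=\infty$.

## 3 Characterizing the Mean-Squared Error

Throughout, we abbreviate

$$
r=e^{2ah},\qquad R=e^{2aT}=r^N .
$$

### 3.1 Finite-Horizon Setting

The main theorem was originally stated for $a\le0$. Our proof does not need this restriction.

**Theorem 3.1** (Finite-horizon, undiscounted MSE; Zhang et al., 2023). *Let $\gamma=1$ and $a\in\mathbb R$. Then $\mathrm{MSE}_T(h,B)=E_1+E_2/B$, where*

$$
E_1=\frac{\sigma^4(r-1-2ah)^2(R-1)^2}{16a^4(r-1)^2},
$$

$$
E_2=\frac{\sigma^4T\,\big[h(R-1)(4r+R+1)-T(r-1)(r+4R+1)\big]}{2a^2(r-1)^2}.
$$

*At $a=0$, both expressions are read as limits.*

The proof is in Appendices A and B.1. It rests on a balance equation for the centered cost. In each step a fraction $1-r$ of this cost decays and an innovation is added. Hence $1-r$ times the accumulated cost equals the sum of the innovations minus the cost left at time $T$. The variance follows by squaring this identity.

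At $a=0$ the argument also gives the limit explicitly (Appendix B.2).

**Corollary 3.2** (Marginally stable system; Zhang et al., 2023). *For $\gamma=1$ and $a=0$,*

$$
\mathrm{MSE}_T(h,B)=\frac{\sigma^4T^2h^2}{4}+\frac{\sigma^4T^5}{3hB}+\frac{\sigma^4T^2(-2T^2+2hT-h^2)}{3B}.
$$

**Vector Case.** Let $dX=AX\,dt+\sigma\,dW$ in $\mathbb R^n$ with $X(0)=0$, and replace $x^2$ by $X^\top QX$ for a symmetric matrix $Q$. Put

$$
\Sigma(t)=\sigma^2\int_0^te^{As}e^{A^\top s}\,ds,\qquad P(t)=\int_0^te^{A^\top s}Qe^{As}\,ds .
$$

**Theorem 3.3** (MSE, vector case). *Let $\gamma=1$, and fix $T$, $\sigma$, $Q$ and any real matrix $A$. As $h\to0$,*

$$
\mathrm{MSE}_T(h,B)=c_1h^2+\frac{c_2}{hB}+O(h^3)+O(1/B),
$$

*where*

$$
c_1=\tfrac14\big(\operatorname{tr}Q\Sigma(T)\big)^2,\qquad c_2=4\sigma^2T\int_0^T\operatorname{tr}\big(P(T-t)^2\,\Sigma(t)\big)\,dt .
$$

The proof is in Appendix C. Since $\Sigma(t)=\sigma^2tI+O(t^2)$ and $P(t)=tQ+O(t^2)$, for small $T$ we have

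$$
c_1=\sigma^4T^2\big(\tfrac14(\operatorname{tr}Q)^2+O(T)\big),\qquad c_2=\sigma^4T^5\big(\tfrac13\operatorname{tr}(Q^2)+O(T)\big).
$$

This is the form of Theorem 3.4 of Zhang et al. (2023), here without the assumption that $A$ is diagonalisable.

### 3.2 Infinite-Horizon Setting

With discounting, the terminal cost drops out of the balance equation as the horizon grows. This leads to the following expansion, proved in Appendix B.3.

**Theorem 3.4** (Infinite-horizon, discounted MSE). *Fix $a\le0$, $\sigma>0$ and $\gamma\in(0,1)$. Put $L=\log\gamma$ and $C=1/\big(L(L+a)(L+2a)^2\big)$. As $h\to0$, uniformly over $T$ with $\gamma^T\le h^4$,*

$$
\mathrm{MSE}_\infty(h,B,T)=\frac{\sigma^4TC}{hB}+\frac{\sigma^4h^4}{144}+O(h^5)+O(hT/B).
$$

This is the expansion in Theorem 3.6 of Zhang et al. (2023), with the dependence of the last remainder on $T$ made explicit. That remainder is their $O(1/B)$ whenever $hT$ is bounded, for example when $T$ is of order $\log(1/h)$.

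## 4 From Pairs to Innovations: A Comparison of the Proofs

The table lists the steps of the two proofs of Theorem 3.1.

| Step | Zhang et al. (2023) | This note |
|---|---|---|
| One-time fourth moment | Itô's formula | Variance of a squared normal variable |
| Dependence across time | Explicit formula for $\mathbb E[x(s)^2x(t)^2]$ | One conditional expectation |
| Summation | Nested geometric sums over all pairs | One geometric series |
| Final algebra | Verified symbolically, not written out | Three displayed lines |

The original route can be shortened with the formula of Isserlis (1918), which Zhang et al. use for general matrices in their Appendix C.3. Like the trace formula of Schlüter et al. (2021), it gives

$$
\operatorname{Var}\hat J=2h^2\sum_{k,l}\operatorname{Cov}\big(x(kh),x(lh)\big)^2 .
$$

One must then still find the two-time covariance and evaluate the double sum. The proof below needs neither of these steps, nor Isserlis' formula.

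## 5 Conclusions

The exact trade-off of Zhang et al. (2023) follows from one property of linear systems: the conditional mean of the next squared state is affine in the current one. This makes the accumulated cost a sum of orthogonal terms, whose variance can be computed by hand. Gaussianity is needed only for the variance of the cost at a single time. Nonlinear systems generally lack the affine recursion, so the argument gives no closed form for them.

# Appendix

## A Moment Calculations

The solution of (1) is the Wiener integral $x(t)=\sigma\int_0^te^{a(t-s)}\,dw(s)$. It is a centered normal variable with variance

$$
v(t)=\sigma^2\int_0^te^{2as}\,ds .
$$

Write $x_k=x(kh)$ and $v_k=v(kh)$. Splitting the Wiener integral at time $(k-1)h$ gives

$$
x_k=e^{ah}x_{k-1}+\xi_k, \tag{3}
$$

where $\xi_k\sim\mathcal N(0,v_1)$ is independent of the history $\mathcal F_{k-1}$ generated by $x_0,\dots,x_{k-1}$. Define the centered cost and its innovation by

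$$
z_k=x_k^2-v_k,\qquad d_k=z_k-rz_{k-1}.
$$

Then $z_0=0$. Also $\mathbb Ez_k^2=2v_k^2$, because the square of a standard normal variable has variance $2$.

**Lemma A.1.** *The innovations $d_1,d_2,\dots$ are orthogonal, and $\mathbb Ed_k^2=2v_k^2-2r^2v_{k-1}^2$.*

*Proof.* By (3), $\mathbb E[x_k^2\mid\mathcal F_{k-1}]=rx_{k-1}^2+v_1$. Centering both sides gives $\mathbb E[z_k\mid\mathcal F_{k-1}]=rz_{k-1}$, that is, $\mathbb E[d_k\mid\mathcal F_{k-1}]=0$. So $d_k$ is orthogonal to the earlier innovations and to $z_{k-1}$. Now apply Pythagoras' theorem to $z_k=rz_{k-1}+d_k$. ∎

## B Calculations of the Mean-Squared Error

### B.1 Undiscounted, Finite-Horizon: Proof of Theorem 3.1

We evaluate the two terms of (2). First let $a\ne0$, so that $v(t)=c\,(1-e^{2at})$ with $c=-\sigma^2/(2a)$.

**Bias.** The constant part of $v$ cancels between the sum and the integral, leaving

$$
\mathbb E\hat J-V_T=c\left(\int_0^Te^{2at}\,dt-h\sum_{k=0}^{N-1}r^k\right)=c\,(R-1)\left(\frac1{2a}-\frac h{r-1}\right).
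$$

Its square is $E_1$.

**Variance.** Let $S=z_0+\dots+z_{N-1}$, so that $\operatorname{Var}\hat J=h^2\,\mathbb ES^2$. Summing the recursion $z_k=rz_{k-1}+d_k$, and iterating it, give respectively

$$
(1-r)S=\sum_{k=1}^Nd_k-z_N,\qquad z_N=\sum_{k=1}^Nr^{N-k}d_k .
$$

By orthogonality, the second identity gives $\mathbb E[d_kz_N]=r^{N-k}\,\mathbb Ed_k^2$. Squaring the first therefore yields

$$
(1-r)^2\,\mathbb ES^2=\mathbb Ez_N^2+\sum_{k=1}^N\big(1-2r^{N-k}\big)\,\mathbb Ed_k^2 . \tag{4}
$$

Here $\mathbb Ez_N^2=2c^2(1-R)^2$, and by Lemma A.1,

$$
\mathbb Ed_k^2=2c^2\big[(1-r^k)^2-(r-r^k)^2\big]=2c^2(1-r)(1+r-2r^k).
$$

Substitute these into (4). Both $\sum_{k=1}^Nr^{k-1}$ and $\sum_{k=1}^Nr^{N-k}$ equal $(1-R)/(1-r)$, so

$$
\begin{aligned}
\frac{(1-r)^2}{2c^2}\,\mathbb ES^2
&=(1-R)^2+(1-r)\sum_{k=1}^N\Big[(1+r+4R)-2r\cdot r^{k-1}-2(1+r)\,r^{N-k}\Big]\\
&=(1-R)^2+N(1-r)(1+r+4R)-(2+4r)(1-R)\\
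&=N(1-r)(1+r+4R)-(1-R)(1+4r+R).
\end{aligned}
$$

Since $Nh=T$ and $2c^2=\sigma^4/(2a^2)$, this says that $N\operatorname{Var}\hat J=Th\,\mathbb ES^2=E_2$.

**The case $a=0$.** For every real $a$, iterating the recursion gives

$$
S=\sum_{k=1}^{N-1}\big(1+r+\dots+r^{N-k-1}\big)\,d_k . \tag{5}
$$

The function $v(t)$ is jointly continuous in $a$ and $t$. Hence the bias is continuous in $a$, and by (5) and Lemma A.1 so is the variance. The formula thus extends to $a=0$ as a limit. ∎

### B.2 Marginally Stable System: Proof of Corollary 3.2

At $a=0$ we have $r=1$ and $v(t)=\sigma^2t$. The bias is $-\sigma^2Th/2$, and $\mathbb Ed_k^2=2\sigma^4h^2(2k-1)$. By (5) and the formulas for sums of squares and cubes,

$$
\operatorname{Var}\hat J=2\sigma^4h^4\sum_{k=1}^{N-1}(N-k)^2(2k-1)=\frac{\sigma^4h^4}{3}\big(N^4-2N^3+2N^2-N\big).
$$

Insert both into (2) with $N=T/h$. ∎

### B.3 Infinite Horizon: Proof of Theorem 3.4

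Put $\beta=\gamma^h$ and $\hat J_\infty=h\sum_{k\ge0}\beta^kx_k^2$. Since $a\le0$, we have $\|x_k^2\|_{L^2}=\sqrt3\,v_k\le\sqrt3\,\sigma^2kh$. As $t\gamma^{t/4}$ is bounded for $t\ge0$,

$$
\|\hat J_\infty-\hat J\|_{L^2}=O\Big(h\sum_{k\ge N}\gamma^{3kh/4}\Big)=O(\gamma^{3T/4})=O(h^3). \tag{6}
$$

By (3), $v_k=rv_{k-1}+v_1$. Together with Lemma A.1, this gives

$$
\mathbb Ed_k^2=2v_1(2v_k-v_1),\qquad \sum_{k\ge1}u^kv_k=\frac{v_1u}{(1-u)(1-ur)}\quad(0<u<1).
$$

Summing $\beta^kd_k=\beta^kz_k-\beta r\,\beta^{k-1}z_{k-1}$ in $L^2$ gives

$$
(1-\beta r)\big(\hat J_\infty-\mathbb E\hat J_\infty\big)=h\sum_{k\ge1}\beta^kd_k .
$$

Using the series at $u=\beta$ for the mean, and orthogonality with $u=\beta^2$ for the variance, we obtain

$$
\mathbb E\hat J_\infty=\frac{hv_1\beta}{(1-\beta)(1-\beta r)},\qquad
\operatorname{Var}\hat J_\infty=\frac{2h^2v_1^2\beta^2(1+\beta^2r)}{(1-\beta r)^2(1-\beta^2)(1-\beta^2r)} .
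$$

To expand these, let $\phi(y)=\sinh(y)/y=1+y^2/6+O(y^4)$, with $\phi(0)=1$. Then $1-e^{2y}=-2ye^y\phi(y)$ and $v_1=\sigma^2he^{ah}\phi(ah)$. Direct integration gives $V_\infty=\sigma^2/\big(L(L+2a)\big)$. Hence

$$
\mathbb E\hat J_\infty=V_\infty\,\frac{\phi(ah)}{\phi(Lh/2)\,\phi((L/2+a)h)}=V_\infty-\frac{\sigma^2h^2}{12}+O(h^4),
$$

$$
\operatorname{Var}\hat J_\infty=\sigma^4C\,\frac{\phi(ah)^2\cosh((L+a)h)}{\phi((L/2+a)h)^2\,\phi(Lh)\,\phi((L+a)h)}=\sigma^4C+O(h^2).
$$

By (6), replacing $\hat J_\infty$ with $\hat J$ changes the mean and the standard deviation by $O(h^3)$. The theorem now follows from (2). ∎

## C Vector Case Analysis: Proof of Theorem 3.3

The bias is the error of a left Riemann sum for the smooth function $f(t)=\operatorname{tr}Q\Sigma(t)$, which vanishes at $0$. The trapezoidal rule has error $O(h^2)$, so the bias is $-\tfrac h2f(T)+O(h^2)$. Its square is $c_1h^2+O(h^3)$.

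For the variance, put $\Phi=e^{Ah}$, $X_k=X(kh)$, $\Sigma_k=\Sigma(kh)$ and $Z_k=X_kX_k^\top-\Sigma_k$. As in (3), $X_k-\Phi X_{k-1}$ has law $\mathcal N(0,\Sigma_1)$ and is independent of the history. Therefore

$$
\Phi\Sigma_{k-1}\Phi^\top=\Sigma_k-\Sigma_1,\qquad \mathbb E[Z_k\mid\mathcal F_{k-1}]=\Phi Z_{k-1}\Phi^\top .
$$

Let $P_m=h\sum_{j=0}^{m-1}(\Phi^j)^\top Q\Phi^j$, so that $P_0=0$ and $P_{m+1}=hQ+\Phi^\top P_m\Phi$. For $1\le k\le N$, define

$$
\begin{aligned}
\delta_k&=\operatorname{tr}\big(P_{N-k}(Z_k-\Phi Z_{k-1}\Phi^\top)\big)\\
&=\operatorname{tr}(P_{N-k}Z_k)-\operatorname{tr}(P_{N-k+1}Z_{k-1})+h\operatorname{tr}(QZ_{k-1}).
\end{aligned}
$$

The first line shows that $\mathbb E[\delta_k\mid\mathcal F_{k-1}]=0$, so the $\delta_k$ are orthogonal. The second line telescopes to $\sum_k\delta_k=\hat J-\mathbb E\hat J$.

For $Y\sim\mathcal N(0,\Gamma)$ and symmetric $H$, diagonalising $\Gamma^{1/2}H\Gamma^{1/2}$ shows that $\operatorname{Var}(Y^\top HY)=2\operatorname{tr}((H\Gamma)^2)$. Apply this to $Y=X_k$ and $Y=\Phi X_{k-1}$, with $H=P_{N-k}$. Pythagoras' theorem, used as in Lemma A.1, gives

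$$
\mathbb E\delta_k^2=2\operatorname{tr}\big((H\Sigma_k)^2\big)-2\operatorname{tr}\big((H(\Sigma_k-\Sigma_1))^2\big)=2\operatorname{tr}\big(H\Sigma_1H(2\Sigma_k-\Sigma_1)\big).
$$

Finally, $\Sigma_1=\sigma^2hI+O(h^2)$, and $P_m=P(mh)+O(h)$ uniformly for $m\le N$. Summing over $k$ yields

$$
\operatorname{Var}\hat J=4\sigma^2h\sum_{k=1}^N\operatorname{tr}\big(P(T-kh)^2\,\Sigma(kh)\big)+O(h)=\frac{c_2}{T}+O(h).
$$

Multiplying by $N/B=T/(hB)$ and adding the squared bias completes the proof. ∎
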